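# Tight Bounds on Rounds of Leverage Scores for Minimum-Entropy Landmark Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mousavi and Motee select $q$ of $N$ visual landmarks after a single evaluation of leverage scores. We determine how close to the best $q$ landmarks a method can come if it sees them only through rounds of such scores. Let $K=N/q$, let $n$ be the state dimension, and fix $\epsilon>0$. Suppose that $q\ge C\epsilon^{-3}n\log n$ and that each round makes one query. Coming within a factor $\alpha\ge1+\epsilon$ of the optimal $n$-th root of the information determinant then takes on the order of
$$1+\frac{\log K}{\log\alpha+\log\log K}$$
rounds. The lower bound holds for deterministic queries with exact answers, and for randomized queries with answers of fixed relative accuracy. In the second case it holds within the camera model, with prescribed visibility. The matching algorithm reaches $1+\epsilon$ in $O_\epsilon(\log K/\log\log K)$ rounds, which improves on the logarithmic bound known for leverage-score iterations.

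## I. Introduction

A robot that navigates by vision usually detects more landmarks than it can afford to track. It must choose among them, and the choice uses the same processor as the estimation. It therefore matters how often the full list of candidates has to be examined.

Carlone and Karaman [2] choose features greedily, which takes one pass over the candidates per selected feature. Mousavi and Motee [1] make one pass in total: they compute leverage scores and sample from them. Their guarantee compares the sample with the set of all features and involves an unspecified number $\bar\chi$. They observe a quality close to that of the greedy method and leave the theoretical comparison open. Their sampler is extended to teams of robots in [3]. In [4], greedy variants receive guarantees against the optimal subset that depend on the spectra of the data.

For rank-one information matrices, minimizing entropy is the D-optimal design problem. Relaxation and rounding solve it within $1+\epsilon$ for large budgets [5]. When repetitions are allowed, Cohen, Cousins, Lee and Yang [6] solve the relaxation with $O(\epsilon^{-1}\log(N/n))$ evaluations of leverage scores, and [7] studies high accuracy in the same model. To our knowledge, neither a sublogarithmic bound nor a matching lower bound was known for fixed $\epsilon$. Bounds of the form $\log/\log\log$ occur in distributed covering [8], [9], and as a lower bound for parallel maximization of general submodular functions [10].

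In this paper, we find the number of scoring rounds needed for each approximation factor, up to constants, in the two query models named in the abstract. We also show that for a fixed number $r$ of rounds and fixed relative accuracy, the best factor on general instances is $K^{1/r+o(1)}$. One round at that accuracy can therefore lose almost $N/q$ against the optimal subset, however the scores are used.

Section II states the problem and Section III gives the models. Section IV contains the lower bounds and Section V the algorithm. Section VI examines a scene that concerns the other estimation measures of [1], and Section VII concludes. Proofs of the theorems are in the appendix.

*Notations and Preliminaries:* The Loewner order is written $\preceq$. For a weight vector $w$, we put $w(S)=\sum_{f\in S}w(f)$, and we identify a set with its indicator. The letters $c$ and $C$ denote positive absolute constants. The symbol $\asymp$ means equality up to constant factors. We use that matrix inversion is decreasing and convex in the Loewner order, and that $\det^{1/n}$ is concave on positive semidefinite $n\times n$ matrices.

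## II. Problem Statement

An *instance* consists of a set $\Theta$ of $N$ features, a budget $q\le N$, a prior information matrix $\bar H\succ0$ of size $n$, and a contribution $H^f\succeq0$ for each feature. The guarantees of [1] are proved in this generality. Put $K=N/q$ and
$$H(w)=\bar H+\sum_{f\in\Theta}w(f)H^f,\qquad s_f(w)=\operatorname{Tr}\big(H(w)^{-1}H^f\big).$$
We call $s_f(w)$ the *score* of $f$ at $w$. The *loss* of a set $\Phi$ with $|\Phi|\le q$ is
$$\alpha(\Phi)=\max_{|\Phi^*|\le q}\left(\frac{\det H(\Phi^*)}{\det H(\Phi)}\right)^{1/n}.$$

**Definition 1.** A *query* is a vector $w\in[0,1]^\Theta$ with $w(\Theta)\ge1$. Its answer lists $\det H(w)^{1/n}$ and the scores $s_f(w)$ of all features. The answer is *$\theta$-accurate* if each number is within a factor $e^{\pm\theta}$ of the truth, with errors that are otherwise arbitrary. It is *exact* if $\theta=0$.

**Definition 2.** An *$(r,m)$-method* knows $N$, $q$ and $n$, and makes $r\ge1$ rounds of at most $m$ queries each. A query may depend on the answers from earlier rounds. The method then outputs at most $q$ features. This final choice may be random even when the queries are deterministic.

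The leverage score used in [1] equals $s_f(\mathbf 1)+\big(n-\sum_g s_g(\mathbf 1)\big)/N$. Hence the sampler of [1] is a $(1,1)$-method with a deterministic query. Keeping the lowest-entropy outcome of $p$ samples is a $(2,p)$-method with randomized queries.

The *research problem* is to find the least number of rounds that guarantees a given loss.

## III. Models for Robot Motion and Vision System

### A. Statistics of Robot Motion

We use the integrator dynamics of the test case in [1]. The deviation $x_\tau\in\mathbb R^3$ from the planned position satisfies
$$x_\tau=x_{\tau-1}+\delta_\tau,\qquad \tau=1,\dots,T.$$
Here $x_0\sim\mathcal N(0,\Lambda_0)$ and $\delta_\tau\sim\mathcal N(0,\Lambda_\tau)$ are independent, and every $\Lambda_\tau\succ0$. The stacked state $\mathbf x$ has dimension $n=3(T+1)$, and $\bar H$ is its inverse covariance.

### B. Camera Model for Feature Tracking

Feature $f$ is visible in a set $V_f$ of frames, with unit bearings $u_\tau^f$ in world coordinates that are not all parallel. The Schur complement of [1], [2] is the quadratic form
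$$\mathbf x^\top H^f\mathbf x=\sigma^{-2}\min_{\ell\in\mathbb R^3}\sum_{\tau\in V_f}\big\|u_\tau^f\times(x_\tau-\ell)\big\|^2. \tag{1}$$
We call such an instance a *camera scene*. The sets $V_f$ are part of the data, so occlusions are allowed.

### C. Estimation Measures

The measures in [1] are
$$\rho_e(H)=-\ln\det H,\qquad \rho_v(H)=\operatorname{Tr}H^{-1},\qquad \rho_\lambda(H)=\lambda_{\max}(H^{-1}).$$
The entropy measure $\rho_e$ of a set $\Phi$ exceeds the optimum by exactly $n\ln\alpha(\Phi)$. Section VI shows why the other two measures cannot be optimized from scores alone.

## IV. Limits of Feature Selection via Leverage Scores

The hard instances hide the useful features inside a decreasing sequence of sets. Each set consists mostly of decoys that have a high score but all inform the same direction. A round exposes one layer of decoys, and the features behind that layer have equal, or almost equal, scores.

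**Theorem 1.** *Let $1\le r\le\ln K$, $n\ge4\ln K$ and $q\ge8rm$. For every $(r,m)$-method with deterministic queries and exact answers, there is an instance with diagonal matrices on which, with probability at least $3/4$,*
$$\alpha(\Phi)\ge\frac{K^{1/(r+1)}}{34\,n}.$$

Taking $n=\lceil4\ln K\rceil$ shows that such a method needs $(1-o(1))\ln K/\ln\ln K$ rounds to achieve any constant loss.

**Theorem 2.** *Let $1\le r\le\ln K$ and $0<\theta\le1$, and let $d$ be an integer with $4\ln K\le d\le q$. Put*
$$\alpha_0=\frac{c\,\theta}{rm}\max\left\{\frac{K^{1/r}}{q\ln K},\ \frac{K^{1/(r+1)}}{d}\right\}.$$
*For every $(r,m)$-method, with randomized queries allowed, there exist*

*(a) a diagonal instance with $n=d$ on which $\alpha(\Phi)\ge\alpha_0$;*

*(b) a camera scene with $4d$ frames on which $\alpha(\Phi)\ge\alpha_0^{1/12}$.*

*Each bound holds with probability at least $3/4$ under a suitable choice of $\theta$-accurate answers.*

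The proof of Theorem 1 is a resisting-oracle argument [11]. Its telescoping perturbations, orthogonal to past queries, resemble those of Kornowski and Shamir [12]. The nested random layers in Theorem 2 follow the approach of Balkanski and Singer [10].

## V. Feature Selection via Repeated Scoring

### A. Scoring Algorithm

Let $\mathcal W=\{w\in[0,1]^\Theta:w(\Theta)=q\}$ and $F(w)=\frac1n\ln\det H(w)$. The algorithm maintains a current design $y_j$ and a vector $z_j$ that limits how much weight each feature may receive.

**Algorithm 1 (Repeated Scoring)**

> **input:** $y_1\in\mathcal W$, number of rounds $r$, parameters $\beta,\gamma>0$ and $M\ge1$
>
> **initialize:** $z_1=\mathbf 1/K$
>
> **for** $j=1$ to $r$:
>
> 1. Query $w_j=(y_j+\beta Mz_j)/(1+\beta M)$.
> 2. Take the features in decreasing order of reported score. Give each the weight $\min\{1,Mz_j(f)\}$ until the total reaches $q$, truncating the last weight. Call the result $v_j$.
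> 3. Set $y_{j+1}=(y_j+\beta v_j)/(1+\beta)$ and $z_{j+1}=(z_j+\gamma v_j)/(1+\gamma)$.
>
> **output:** $\bar w=\frac1r\sum_jw_j$

Step 2 reaches the total $q$ because $\min\{1,Mz_j\}\ge z_j$. Thus all these vectors lie in $\mathcal W$.

The update of $y_j$ is a Frank–Wolfe step [13] restricted to $v_j\le Mz_j$. A feature that reaches this limit has it multiplied by $(1+\gamma M)/(1+\gamma)$, as in Clarkson's reweighting [14]. We average the queries and use convexity of the scores, as in [6]. The saving over [6] arises because the multiplier can be a power of $\log K$ even when the scores differ only by constant factors.

**Lemma 1.** *Let the answers be $\theta$-accurate, let $G\ge\max_{\mathcal W}F-F(y_1)$, and suppose that*
$$b:=\left\lfloor\frac{\ln K+r\ln(1+\gamma)}{\ln(1+\gamma M)}\right\rfloor<r.$$
*Then every $w\in\mathcal W$ satisfies*
$$e^{F(w)-F(\bar w)}\le\frac1n\operatorname{Tr}\big(H(\bar w)^{-1}H(w)\big)\le\Gamma,$$
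*where*
$$\Gamma=e^{2\theta}\,\frac{1+\beta M}{(1-b/r)^2}\,\min\left\{\frac1\beta,\ 1+\frac G{\beta r}\right\}.$$

### B. Sampling Step

We turn $\bar w$ into a set by mixing its weights with leverage scores. This is a standard device; see [15], [16].

**Lemma 2.** *Let $\bar w$ be the average of $k$ points of $\mathcal W$ that have been queried with accuracy $\theta\le1$. Let $0<\delta\le1/4$ and $q\ge18k\delta^{-3}n\ln(8n)$. Without further queries, one can sample a set $\Phi$ such that, with probability at least $3/4$,*
$$|\Phi|\le q\qquad\text{and}\qquad H(\Phi)\succeq(1-3\delta)H(\bar w).$$

### C. Performance Guarantee

Put $L=\max\{3,\ln K\}$.

**Theorem 3.** *Let $0\le\theta\le1$. Methods that make one deterministic query per round achieve the following on every instance, with probability at least $3/4$.*

*(a) If $q\ge Crn\ln(8n)$, then $r$ rounds give $\alpha(\Phi)\le Cr^2K^{1/r}$. With one more round, $q\ge Cn\ln(8n)$ suffices.*

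*(b) If $0<\epsilon\le1$, $\theta\le\epsilon/20$ and $q\ge C\epsilon^{-3}n\ln(8n)$, then*
$$O\!\left(\frac{L}{\epsilon\ln L}+\frac{\sqrt L\,\ln L}{\epsilon^3}\right)$$
*rounds give $\alpha(\Phi)\le1+\epsilon$.*

*(c) If $0<\nu\le1$ is fixed, $K\to\infty$ and $q\ge Cn\ln(8n)$, then $(1+\nu+o(1))L/\ln L$ rounds give $\alpha(\Phi)\le C/\nu^2$.*

By part (c), the leading constant $1$ obtained from Theorem 1 is the best one that holds for all constant losses.

In the next statement, $K$ is a large integer and $m=1$. To *guarantee* a loss means to achieve it with probability at least $1/2$ on every instance with $N/q=K$ that meets the stated budget condition.

**Corollary 1.** *(i) Fix $0<\epsilon\le1$ and require $q\ge C\epsilon^{-3}n\ln(8n)$. For every $\alpha\ge1+\epsilon$, the least number of rounds that guarantees loss $\alpha$ is*
$$r^*\asymp1+\frac{\ln K}{\ln\alpha+\ln\ln K}.$$
*This holds for deterministic queries with exact answers. It also holds for randomized queries with fixed accuracy $0<\theta\le\epsilon/20$, and in that case even if only camera scenes are admitted. The implied constants depend only on $\epsilon$ and $\theta$.*

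*(ii) Fix $r$ and $0<\theta\le1$, and require $q\ge Crn\ln(8n)$. The least loss that $r$ rounds guarantee on general instances is $K^{1/r+o(1)}$.*

**Remark 1.** The proof of Lemma 1 also applies when $\bar H=0$, $H^f=a_fa_f^\top$, the vectors $a_f$ span $\mathbb R^n$, and $y_1$ is positive. With $q=1$, the parameters used for Theorem 3(b) give
$$\max_f\,a_f^\top H(\bar w)^{-1}a_f\le(1+\epsilon)n$$
after $O_\epsilon(\log N/\log\log N)$ evaluations of scores. This is the approximate John ellipsoid condition of [6]. For fixed $\epsilon$ and $N\ge n^2$, it saves a factor of order $\log\log N$ in the number of evaluations.

### D. Time-Complexity Analysis

A round forms and inverts $H(w_j)$, takes $N$ trace inner products, and sorts the scores. This costs $O(NT^2+T^3+N\log N)$ operations. For fixed $\epsilon$, Theorem 3(b) pays this cost $O(L/\ln L)$ times. The operation counts reported in [1] are $O(NT^3)$ for its sampling probabilities and $O(qNT^3)$ for the greedy method.

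## VI. Test Case

The following elementary scene shows that no number of rounds controls $\rho_v$ or $\rho_\lambda$, even with exact answers.

Let $K\ge2$ be an integer, $q\ge K$, $T=K$ and $\sigma^2=1/2$. The robot moves along the first axis. For each step $\tau$, a set $\Theta_\tau$ of $q$ landmarks lies in the horizontal plane of the path, off the path, and is seen only in frames $\tau-1$ and $\tau$. The two horizontal residuals in (1) can both be made zero. Hence
$$\mathbf x^\top H^f\mathbf x=\big(e_3^\top(x_\tau-x_{\tau-1})\big)^2,\qquad f\in\Theta_\tau.$$
Every $\Lambda_\tau$ is the identity, except at one step $\tau^*\ge1$. The noise at that step is $(\eta_1,\ \eta_2+B\eta_3,\ \eta_3)$, where $\eta$ is standard normal.

The vertical increments are independent and have unit variance, and $\det\bar H=1$. Therefore
$$s_f(w)=\frac1{1+w(\Theta_\tau)}\quad(f\in\Theta_\tau),\qquad\det H(w)=\prod_\tau\big(1+w(\Theta_\tau)\big).$$
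These answers do not depend on $\tau^*$ or $B$.

Let $X=|\Phi\cap\Theta_{\tau^*}|$. The posterior variance of $\eta_3$ is $1/(1+X)$. As $B\to\infty$, both $\rho_v$ and $\rho_\lambda$ equal
$$\frac{(T-\tau^*+1)B^2}{1+X}+O(1).$$
For large $B$, the greedy method for either measure selects $\Theta_{\tau^*}$, which is optimal.

For any method of Definition 2, some $\tau^*$ has $\mathbb EX\le q/K$. With probability at least $3/4$, we then have $X\le4q/K$, and so $(1+q)/(1+X)>K/5$. Thus, for large $B$, every such method is worse than the greedy method by a factor $K/5$ on one of these scenes. This includes the sampler of [1], which is uniform here.

The scene also bounds $\bar\chi$. Every set of at most $q$ features has at most $q/K$ of them at some step. Consequently, the inequality $H(\Phi)\succeq\frac{1-\epsilon}{4\bar\chi}H(\Theta)$ of [1, Theorem 1] forces $\bar\chi\ge(1-\epsilon)K/8$.

## VII. Conclusion and Discussion

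A single evaluation of leverage scores does not in general identify a near-optimal set of landmarks. For entropy and the budgets considered here, on the order of $\log K/\log\log K$ successive evaluations are necessary and sufficient in both of our query models.

The lower bounds concern access through scores. They do not restrict a method that reads the matrices or the visibility sets directly. The scenes of Theorem 2(b) use prescribed occlusions and strongly anisotropic process noise, so they are consistent with the good performance observed in [1].

Two questions remain open. We have no comparable lower bound for randomized queries with exact answers. We have also not determined the optimal dependence on $\epsilon$.

## Appendix

### Appendix A: Proof of Theorem 1

Put $R=K^{1/(r+1)}-1$. If $R<1$, the claim is trivial, so assume $R\ge1$.

*Splitting a set.* Given a set $S$ and at most $k$ vectors, there is a vector $\xi\in[-1/R,1]^S$, orthogonal to their restrictions to $S$, with
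$$|\{f:\xi(f)=1\}|\ge\frac{|S|}{R+1}-k. \tag{2}$$
To see this, take a vertex of the feasible polytope that maximizes $\sum_f\xi(f)$. The maximum is nonnegative because $0$ is feasible. Hence at least $|S|/(R+1)$ coordinates exceed $-1/R$. At a vertex, at most $k$ coordinates lie strictly between the bounds, which proves (2).

*The instance.* Put $E_0=0$ and $E_j=e_je_j^\top$ for $1\le j\le r$. Let $E_{r+1}$ be the projection onto the last $n-r$ coordinates, divided by $n-r$. Thus $\operatorname{Tr}E_j=1$ for $j\ge1$. We take $\bar H=I$ and
$$H^f=I+R\sum_{j=1}^{r+1}\xi_j(f)(E_j-E_{j-1}). \tag{3}$$
Here $S_0=\Theta$, the vector $\xi_j$ is supported on $S_{j-1}$, and $S_j=\{f:\xi_j(f)=1\}$.

When the queries of round $j$ arrive, we choose $\xi_j$ by (2), orthogonal to all queries of rounds $1,\dots,j$. We answer using (3) truncated after term $j$. After round $r$, let $\pi(f)$ be the probability that the method outputs $f$. We choose $\xi_{r+1}$ orthogonal to all queries and to $\pi$.

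For $f\in S_{j-1}\setminus S_j$, the sum telescopes to
$$H^f=I+R(1-\xi_j(f))E_{j-1}+R\,\xi_j(f)E_j.$$
For $f\in S_{r+1}$, it gives $H^f=I+RE_{r+1}$. In all cases $0\preceq H^f\preceq(R+2)I$.

*The answers are exact.* Let $w$ be a query of round $i$. It is orthogonal to $\xi_j$ for every $j\ge i$. Hence $H(w)$ is a multiple of $I$ plus a combination of $E_1,\dots,E_{i-1}$, and the truncation does not change it. In particular, $H(w)$ is scalar on the coordinates $i,\dots,n$. It follows that
$$\operatorname{Tr}\big(H(w)^{-1}(E_j-E_{j-1})\big)=0\qquad(j>i),$$
so the truncation changes no score either.

*The loss.* Every splitting has at most $k=rm+1\le q/4$ constraints. Iterating (2) gives
$$|S_{r+1}|\ge N/(R+1)^{r+1}-2k\ge q/2.$$
Let $\Phi^*$ consist of $\lceil q/2\rceil$ features of $S_{r+1}$. Since $(1+R)^r\le K\le e^{n/4}$,
$$\det H(\Phi^*)^{1/n}\ge\frac q2\Big(1+\frac Rn\Big)^{1-r/n}\ge\frac q2\,e^{-1/4}\,\frac{K^{1/(r+1)}}n.$$

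Because $\pi\perp\xi_{r+1}$, the last $n-r$ diagonal entries of $H(\pi)$ equal $1+\pi(\Theta)\le2q$. The other entries are at most $2q(R+2)$, and $(R+2)^r\le K^2\le e^{n/2}$. By concavity,
$$\mathbb E\det H(\Phi)^{1/n}\le\det H(\pi)^{1/n}\le2q\sqrt e.$$
Markov's inequality gives $\det H(\Phi)^{1/n}\le8q\sqrt e$ with probability at least $3/4$. The theorem follows from $16e^{3/4}<34$. ∎

### Appendix B: Proof of Theorem 2

We first treat a family of instances that covers both parts. Let $d\le D\le2d$, and let $P_0,\dots,P_{d-1}$ be mutually orthogonal rank-one projections on $\mathbb R^D$. Fix a prior with $0\prec\bar H\preceq(\theta/4)I$. Each feature receives a label $\lambda(f)\in\{0,\dots,d-1\}$, and
$$H^f=I+hP_{\lambda(f)},\qquad h=\frac{\theta R}{32rm}. \tag{4}$$
The two terms of $\alpha_0$ correspond to two choices of integers $R$ and $g$:
$$\text{(I)}\ \ R=\big\lfloor(K/\lceil\ln K\rceil)^{1/r}\big\rfloor,\ g=1;\qquad\text{(II)}\ \ R=\big\lfloor K^{1/(r+1)}\big\rfloor,\ g=\lfloor q/d\rfloor.$$
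If $R<2$, the corresponding bound is at most $1$ for small $c$. Assume therefore that $R\ge2$. Then $1+h\le R$ and
$$(r+1)\ln(1+h)\le2\ln K\le d/2. \tag{5}$$

*The random instance.* Choose sets $\Theta=S_0\supseteq S_1\supseteq\dots\supseteq S_{r+1}$, each uniformly at random inside the preceding one. Their sizes are
$$|S_j|=\lfloor N/R^j\rfloor\quad(j\le r),\qquad|S_{r+1}|=g(d-r-1)\le q.$$
We have $|S_r|\ge q\ln K$ in case (I) and $|S_r|\ge qR$ in case (II). For $j\le r$, the features of $S_j\setminus S_{j+1}$ receive label $j$. Each remaining label is given to $g$ features of $S_{r+1}$.

*The answers.* In round $j$, we answer a query $w$ with $H(w)$ replaced by
$$\tilde H(w)=w(\Theta)I+h\sum_{i<j}w(S_i\setminus S_{i+1})P_i.$$
Every $f\in S_j$ then receives the same score, $\operatorname{Tr}\tilde H(w)^{-1}+h/w(\Theta)$. Given the query, the answer thus depends only on $S_1,\dots,S_j$. By induction, the queries of round $j$ depend only on $S_1,\dots,S_{j-1}$ and the method's random choices. The output depends only on $S_1,\dots,S_r$ and those choices.

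Given the past, a query of round $j$ has $\mathbb E\,w(S_j)\le w(\Theta)/R$. Hence
$$\mathbb P\big\{h\,w(S_j)>\tfrac\theta4w(\Theta)\big\}\le\frac1{8rm}.$$
With probability at least $7/8$, this event occurs for no query. Since $w(\Theta)\ge1$, we then have
$$\tilde H(w)\preceq H(w)\preceq(1+\theta/2)\tilde H(w),$$
so all answers are $\theta/2$-accurate. A second use of Markov's inequality gives, with probability at least $7/8$,
$$X:=|\Phi\cap S_{r+1}|\le8qgd/|S_r|.$$

By averaging, there is a fixed labeling for which both events hold with probability at least $3/4$. For this labeling, the oracle gives the answer above whenever it is $\theta$-accurate, and the exact answer otherwise. On the two events, the resulting run is the one we have analyzed.

*The loss.* Let $\Phi^*\supseteq S_{r+1}$ have $q$ features. By (5),
$$\ln\det H(\Phi^*)\ge D\ln q+d\ln(1+hg/q)-d/2.$$
Let $k_i$ be the number of features of $\Phi$ with label $i$. By (5) and Bernoulli's inequality,
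$$\begin{aligned}\ln\det H(\Phi)&\le D\ln(2q)+\sum_i\ln(1+hk_i/q)\\&\le D\ln(2q)+d/2+X\ln(1+h/q).\end{aligned}$$
The last term is at most $8d$. In case (I), this follows from $\ln(1+h/q)\le\ln K$, and in case (II) from $\ln(1+h/q)\le R/q$. Therefore
$$\ln\det H(\Phi^*)-\ln\det H(\Phi)\ge d\big(\ln(hg/q)-11\big). \tag{6}$$
Taking $D=d$, $\bar H=(\theta/4)I$ and coordinate projections proves (a).

*The camera scene.* There are $4d$ frames, numbered from $0$, and all landmarks are at the origin. Even frames are taken from a point on the third axis and see every landmark. Odd frames are taken from a point on the first axis. Frames $4i+1$ and $4i+3$ see exactly the landmarks with label $i$.

Put $a=(1,0,\sqrt h)^\top$ and $\sigma^2=\theta/16$. Let $\Lambda_\tau=aa^\top+\kappa I$ for even $\tau\ge2$, and let $\Lambda_\tau=\kappa I$ otherwise.

At $\kappa=0$, the prior is supported on the states with $x_{2i}=x_{2i+1}=Z_ia$ and $Z_0=0$, where $0\le i<2d$. Even frames contribute $(Z_i-\ell_1)^2+\ell_2^2$ to the sum in (1). Odd frames contribute $(\sqrt hZ_i-\ell_3)^2+\ell_2^2$. For a feature with label $\lambda$, minimizing over $\ell$ gives
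$$\sigma^2\,\mathbf x^\top H^f\mathbf x=\sum_i(Z_i-\bar Z)^2+\frac h2(Z_{2\lambda}-Z_{2\lambda+1})^2,$$
where $\bar Z$ is the mean of the $Z_i$.

Use the coordinates $\zeta=(Z-\bar Z\mathbf 1)/\sigma\in\mathbf 1^\perp$. The vectors $(e_{2\lambda}-e_{2\lambda+1})/\sqrt2$ are orthonormal in $\mathbf 1^\perp$, so this form is (4) with $D=2d-1$. The prior form is
$$\sum_i(Z_i-Z_{i-1})^2\le4\sigma^2\|\zeta\|^2=\tfrac\theta4\|\zeta\|^2.$$
This reduced instance therefore belongs to the family above.

It remains to pass to $\kappa>0$. Let $\bar\Sigma_\kappa$ be the prior covariance and put $Q_w=\sum_fw(f)H^f$. For $\kappa>0$,
$$H(w)^{-1}=\bar\Sigma_\kappa(I+Q_w\bar\Sigma_\kappa)^{-1},\qquad\frac{\det H(w)}{\det\bar H}=\det(I+Q_w\bar\Sigma_\kappa).$$
The right sides are jointly continuous in $\kappa\ge0$ and $w\in[0,1]^\Theta$. At $\kappa=0$, they give the scores and the determinant ratio of the reduced instance, all of which are positive. There are finitely many labelings. By compactness, one $\kappa>0$ makes all these quantities agree with their reduced values within a factor $e^{\pm\theta/4}$.

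The value $\det\bar H$ does not depend on the labels. Hence the answers above, with the determinant rescaled by a fixed constant, are $\theta$-accurate for the scene on the same event. The left side of (6) changes by at most $1/2$. Since $n=12d$, this proves (b). By the same continuity, the landmarks may be moved to distinct points near the origin. ∎

### Appendix C: Proof of Lemma 1

The first inequality is the arithmetic–geometric mean inequality for the eigenvalues of $H(\bar w)^{-1}H(w)$. For the second, put
$$A_j=(1+\beta M)H(w_j)=H(y_j)+\beta MH(z_j),\qquad t_j=\tfrac1n\operatorname{Tr}\big(A_j^{-1}H(v_j)\big).$$

*The average of $t_j$ is small.* Since $v_j\le Mz_j$ and $M\ge1$,
$$A_j\succeq H(y_j)+\beta H(v_j)=(1+\beta)H(y_{j+1}).$$
For $U\succ0$ and $V\succeq0$, the scalar bound $x/(1+x)\le\min\{1,\ln(1+x)\}$ gives
$$\operatorname{Tr}\big((U+V)^{-1}V\big)\le\min\{n,\ \ln\det(U+V)-\ln\det U\}.$$
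Hence $\beta t_j\le\min\{1,\ \beta+F(y_{j+1})-F(y_j)\}$. Summing over $j$,
$$\frac1r\sum_jt_j\le\min\left\{\frac1\beta,\ 1+\frac G{\beta r}\right\}. \tag{7}$$

*A feature seldom reaches its limit.* Let $J_f=\{j:v_j(f)<Mz_j(f)\}$. Every round multiplies $z_j(f)$ by at least $1/(1+\gamma)$. A round outside $J_f$ multiplies it by $(1+\gamma M)/(1+\gamma)$. Since $z_1(f)=1/K$ and $z_{r+1}(f)\le1$, we obtain $|J_f|\ge r-b$.

*The features below their limits are dominated.* Fix $j$ and let $\tilde s_f$ be the reported scores. Let $\mu$ be the reported score of the last feature used in Step 2. If $j\in J_f$ and $\tilde s_f>\mu$, then $v_j(f)=1\ge w(f)$. Therefore
$$\sum_{f:\,j\in J_f}w(f)\tilde s_f\le\mu q+\sum_fv_j(f)(\tilde s_f-\mu)_+=\sum_fv_j(f)\tilde s_f.$$
Passing to the true scores and adding the prior gives
$$\operatorname{Tr}(A_j^{-1}\bar H)+\sum_{f:\,j\in J_f}w(f)\operatorname{Tr}(A_j^{-1}H^f)\le e^{2\theta}n\,t_j. \tag{8}$$

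*Averaging.* Let $\bar A=\frac1r\sum_jA_j=(1+\beta M)H(\bar w)$. For every set $J$ of at least $r-b$ rounds, monotonicity and convexity of the inverse give
$$\bar A^{-1}\preceq r\Big(\sum_{j\in J}A_j\Big)^{-1}\preceq\frac r{(r-b)^2}\sum_{j\in J}A_j^{-1}.$$
Apply this with $J=J_f$ to each $H^f$, and with all rounds to $\bar H$. By (8),
$$\frac1n\operatorname{Tr}\big(\bar A^{-1}H(w)\big)\le\frac{e^{2\theta}r}{(r-b)^2}\sum_jt_j.$$
Multiplying by $1+\beta M$ and using (7) completes the proof. ∎

### Appendix D: Proof of Lemma 2

We use the matrix Chernoff bound [17, Theorem 1.1] in the following form. If independent $n\times n$ matrices satisfy $0\preceq Y_i\preceq BI$ and $\sum_i\mathbb EY_i=I$, then
$$\mathbb P\Big\{\lambda_{\min}\Big(\sum_iY_i\Big)\le1-\delta\Big\}\le ne^{-\delta^2/(2B)}.$$

Let $w_1,\dots,w_k$ be the queried points, and let $\hat s_f$ be the smallest score reported for $f$ at these points. Since $H(\bar w)\succeq H(w_i)/k$ and $\sum_fw_i(f)s_f(w_i)\le n$,
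$$s_f(\bar w)\le3k\hat s_f,\qquad\sum_f\bar w(f)\hat s_f\le3n.$$
Include each feature independently with probability
$$p_f=\min\left\{1,\ \bar w(f)\Big(1-2\delta+\frac{\delta q\hat s_f}{3n}\Big)\right\}.$$
Then $\sum_fp_f\le(1-\delta)q$. Chebyshev's inequality gives $\mathbb P\{|\Phi|>q\}\le1/(\delta^2q)\le1/8$.

The matrix $\hat H=\bar H+\sum_{f\in\Phi}(\bar w(f)/p_f)H^f$ has mean $H(\bar w)$. After conjugation by $H(\bar w)^{-1/2}$, each term with $p_f<1$ has trace at most $B=9kn/(\delta q)$. The deterministic terms can be split into pieces of norm at most $B$. By the Chernoff bound and the condition on $q$, we have $\hat H\succeq(1-\delta)H(\bar w)$ with probability at least $7/8$.

Finally, $\bar w(f)/p_f\le1/(1-2\delta)$, so $H(\Phi)\succeq(1-2\delta)\hat H$. ∎

### Appendix E: Proofs of Theorem 3 and Corollary 1

Whenever the sample of Lemma 2 exceeds the budget, the method returns an arbitrary feasible set.

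*Theorem 3(a).* Run Algorithm 1 with $y_1=\mathbf 1/K$, $\beta=\gamma=1$ and $M=2K^{1/r}$. Then $(1+M)^r>2^rK$, so $b\le r-1$ and
$$\Gamma\le23\,r^2K^{1/r}. \tag{9}$$
Apply Lemma 2 with $\delta=1/4$ and $k=r$. Alternatively, query $\bar w$ and take $k=1$.

*Theorem 3(b).* First run the algorithm as in (a) for $\lceil L/\ln L\rceil\le2L$ rounds. By (9), its output can serve as $y_1$ with $G=\ln(92L^3)$. Put $\delta=\epsilon/20$ and run it again with
$$\gamma=\delta,\qquad M=\frac{\sqrt L}\delta,\qquad\beta=\frac\delta M,\qquad r=\left\lceil\frac L{\delta\ln L}+\frac{G\sqrt L}{\delta^3}\right\rceil.$$
Then $G/(\beta r)\le\delta$. Since $\ln(1+\sqrt L)\ge\max\{1,\frac12\ln L\}$, we also have $b/r\le3\delta$. Query the output and apply Lemma 2 with $k=1$. The loss is at most
$$e^{2\delta}(1+\delta)^2(1-3\delta)^{-3}\le1+20\delta.$$
This last inequality holds at $\delta=0$ and $\delta=1/20$, and between them by convexity.

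*Theorem 3(c).* Use $\lceil L/\ln^2L\rceil$ rounds in the first run. For large $K$, (9) allows $G=2\ln^2L$. In the second run, take
$$\gamma=1,\qquad M=L/\ln^3L,\qquad\beta=1/M,\qquad r=\lceil(1+\nu)L/\ln L\rceil.$$
Then $G/(\beta r)\le2$ and $b/r\le1/(1+\nu)+o(1)$, so $\Gamma\le C/\nu^2$. Query the output and apply Lemma 2 with $k=1$ and $\delta=1/4$. ∎

*Corollary 1(i).* If $\alpha\le L^6$, Theorem 3(b) gives the upper bound. If $\alpha>L^6$, use Theorem 3(a) with $r=\lceil2L/\ln\alpha\rceil$ and the additional round. For large $K$, the loss is at most $CL^2\sqrt\alpha\le\alpha$.

For the lower bound, we may assume $r\le L$. Take $n$ in Theorem 1, or $d$ in Theorem 2, equal to $\lceil4L\rceil$, and take $q$ large. In each case
$$K^{1/(r+1)}\le C_\theta\,\alpha^{12}L^2,$$
where $C_\theta$ depends only on $\theta$. Taking logarithms gives the claim.

*Corollary 1(ii).* The upper bound is Theorem 3(a). For the lower bound, use the first term of $\alpha_0$ in Theorem 2(a), with $n=\lceil4L\rceil$ and $q=\lceil Crn\ln(8n)\rceil=K^{o(1)}$. ∎
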